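# Minimax Mixture Proportion Estimation and the Cost of Classifier Dimension Reduction in Positive–Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Long estimate the mixture proportion in positive–unlabeled (PU) learning by training a classifier and applying a one-dimensional method to its scores. We determine how far their estimators can be improved. Suppose that the features have a regular distribution on $\mathbb R^p$, that the Bayes classifier has known Hölder smoothness $s$, and that it lies within $u$ of its maximum with probability of order $u^\kappa$, where $0\le\kappa<p/s$. The case $\kappa=0$ is an anchor set condition. For two samples of size of order $n$, we show that the minimax rate is $(\log n/n)^{s/(2s+p)}/\log^2 n$.

No classifier trained on independent samples of the same sizes brings the thresholded Patra–Sen estimator to this rate. The same holds for ROC estimators that retain a fraction at least $n^{-q}$ of the positives, with $q<p/(2s+p)$. Their worst-case error is at least of order $(n\log n)^{-s/(2s+p)}$, and an explicit classifier attains this order with an ROC estimator. When $\kappa>0$ and the probability above is only bounded from below, the minimax rate is slower by a factor of order $\log^2 n$.

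## 1 Introduction

Consider independent samples
$$X_1,\dots,X_n\sim F=\alpha F_0+(1-\alpha)F_1,\qquad X_{L,1},\dots,X_{L,m}\sim F_1 \tag{1}$$
in $\mathbb R^p$, called the unlabeled set $U$ and the positive set $P$. The target is the identifiable mixture proportion $\alpha_0$, the smallest $\gamma$ for which $F-(1-\gamma)F_1$ is a nonnegative measure. We keep $\pi=m/(m+n)\in(0,1)$ fixed.

The Bayes classifier of $P$ versus $U$ reduces (1) to one dimension without changing $\alpha_0$ (Jain et al., 2016; Lin and Long, 2018). Lin and Long replace it with a trained classifier and apply the methods of Patra and Sen (2016) and Storey (2002) to the scores. They prove that the resulting estimators, C-PS and C-ROC, are consistent. This leaves open whether the reduction costs accuracy when the classifier has to be learned.

There is no distribution-free rate for $\alpha_0$ (Blanchard et al., 2010). Rates near $n^{-1/2}$ are known under anchor conditions (Scott, 2015; Ramaswamy et al., 2016; Garg et al., 2021). Those bounds depend on how well a given class of sets, kernel, or classifier isolates a purely positive region. Here that region must be learned from smoothness alone, and the problem becomes one of estimating the maximum of a regression function. Over a full Hölder ball, the maximum is as hard to estimate as the whole function in supremum norm (Lepski, 1993, in one dimension). Wang et al. (2018) study the search for a maximizer under level set conditions, with bounds that match up to logarithms.

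In this work we find the following exact rates under the assumptions of Section 2.2.

| Procedures | Tail condition on the Bayes classifier | Best worst-case error |
|---|---|---|
| All | lower bound only, $0<\kappa<p/s$ | $\varepsilon_n=(\log n/n)^{s/(2s+p)}$ |
| Any classifier, then the ROC estimator (4) | two-sided, $0\le\kappa<p/s$ | $\delta_n=(n\log n)^{-s/(2s+p)}$ |
| All | two-sided, $0\le\kappa<p/s$ | $\varepsilon_n/\log^2n$ |

The reduction followed by the ROC method therefore loses a factor $(\log n)^{1+p/(2s+p)}$, and C-PS loses at least as much. We also find the rates between the first and third rows.

Polynomial estimators and moment matching priors go back to Lepski et al. (1999); see also Cai and Low (2011), Wu and Yang (2019), and Han et al. (2020). In one dimension these tools give the rate $\delta_n$ for the $L_1$ norm. Our faster rate uses the fact that a polynomial of degree $K$ resolves distances of order $K^{-2}$ at the end of an interval. The same fact explains the advantage of the Lanczos algorithm over the power method (Kuczyński and Woźniakowski, 1992).

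Section 2 gives the assumptions and outlines the estimator. Section 3 treats the classifier-based methods, Section 4 gives the minimax rate, and Section 5 concludes. The theorems are proved in Appendix A.1 using the lemmas in Appendix A.2.

## 2 Background and Proposed Procedure

### 2.1 The Mixture Proportion as a Maximum

Let $Q=\pi F_1+(1-\pi)F$. The Bayes classifier is $C=\pi\,dF_1/dQ$. Let $t^*$ be its essential supremum, so that $t^*\ge\int C\,dQ=\pi$. The measure $F-(1-\gamma)F_1$ has $Q$-density $(1-C)/(1-\pi)-(1-\gamma)C/\pi$. Hence
$$\alpha_0=\varphi(t^*),\qquad \varphi(t)=1-\frac{\pi}{1-\pi}\,\frac{1-t}{t}.\tag{2}$$
The derivative of $\varphi$ is at least $\pi/(1-\pi)$ on $(0,1]$ and is bounded on $[\pi/2,1]$. If $\bar C(S)$ denotes the $Q$-average of $C$ over a set $S$, then
$$1-F(S)/F_1(S)=\varphi(\bar C(S)).\tag{3}$$

### 2.2 Smoothness and Tail Conditions

Fix $s>0$ and $A\ge3$. The first condition is a version of the Hölder and strong density conditions of Audibert and Tsybakov (2007).

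**Assumption 1.** $C$ has a version on $\mathbb R^p$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $A$, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $A$. The distribution $Q$ has a Lebesgue density bounded by $A$. Every ball of radius $r\le1$ centered in $\operatorname{supp}Q$ has $Q$-mass at least $r^p/A$.

Write $\Delta=t^*-C$ and $M(u)=Q(\Delta\le u)$.

**Assumption 2.** $u^\kappa/A\le M(u)\le Ru^\kappa$ for $0<u\le1$.

Let $\mathcal P(\kappa,R)$ be the class of pairs $(F,F_1)$ satisfying both assumptions. **Throughout, $0\le\kappa<p/s$.** For $\kappa>0$ we allow any $R=R_n\in[A,\infty]$. For $\kappa=0$ the upper bound is vacuous and we take $R=A$.

When $\kappa=0$, Assumption 2 requires an anchor set of mass at least $1/A$, on which $F=(1-\alpha_0)F_1$. When $\kappa=1$, a finite $R$ follows from Lin and Long's assumption that the scores have bounded densities.

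We use the bandwidths
$$h=(\log n/n)^{1/(2s+p)},\qquad g=(n\log n)^{-1/(2s+p)},$$
and write $\varepsilon=\varepsilon_n=h^s$ and $\delta=\delta_n=g^s$. Constants, including those in $\lesssim$ and $\asymp$, never depend on $n$, on $R$, or on the member of the class. The constants $c,c'$ may change between uses, and $n$ is taken sufficiently large.

### 2.3 Workflow for Optimal Estimation

A *Poisson sample of mean size $\lambda$* consists of a Poisson$(\lambda)$ number of independent pairs $(X,Y)$, where $X\sim Q$ and $Y\mid X\sim\text{Bernoulli}(C(X))$. Put $\lambda=\min(m,n)/8$. By drawing Poisson numbers of observations from $P$ and $U$, we can form four independent such samples, except with probability $e^{-cn}$. Conversely, a Poisson sample of mean size $2(m+n)$ contains data as in (1), except with probability $e^{-cn}$. We ignore these exceptional events.

- **Step 1.** On sample 1, fit the local polynomial classifier of Lemma 1 with bandwidth $h$. Truncate it to $[0,1]$ and call it $\tilde C$. With $B$ from Lemma 2, set
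$$t_0=\max_{X\in\text{sample 2}}\tilde C(X)-B\varepsilon,\qquad W=\{\tilde C\ge t_0-2B\varepsilon\}.$$
- **Step 2.** Split sample 3 at random into $\lceil\log n\rceil$ independent Poisson blocks of equal mean size. Fit classifiers on separate blocks and multiply their predictions. This estimates a function of $C(x)-t$ that is nonpositive when $C(x)\le t$ and grows rapidly when $C(x)>t$.
- **Step 3.** Sum these estimates over the points of sample 4 in $W$. Estimate $t^*$ by the largest $t$ at which the sum exceeds a threshold.

Section 4.1 specifies Steps 2 and 3.

## 3 Limits of Dimension Reduction via Classifier

As in Lin and Long's theory, let $C_n$ be trained on an independent copy of (1). The training rule is arbitrary and may be randomized. Let $G_n$ and $G_{L,n}$ be the empirical distribution functions of its scores on $U$ and $P$. For a threshold $\beta_n$, the C-PS estimator is
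$$\hat\alpha_{PS}=\inf\Big\{\gamma\in(0,1]:\inf_{\text{c.d.f. }H}\|G_n-(1-\gamma)G_{L,n}-\gamma H\|_{L^2(G_n)}\le\beta_n\Big\}.$$
All thresholds in their consistency theorem satisfy $\sqrt n\,\beta_n\to\infty$. Also define
$$\hat\alpha_{ROC}=\sup\{k_n(t):1-G_{L,n}(t)\ge n^{-q}\},\qquad k_n(t)=\frac{G_n(t)-G_{L,n}(t)}{1-G_{L,n}(t)}.\tag{4}$$

Their C-ROC estimator is one of the values in this supremum, so it underestimates $\alpha_0$ by at least as much as $\hat\alpha_{ROC}$ does. We consider $0<q<p/(2s+p)$, the range in which the sampling scale $n^{-(1-q)/2}$ is $o(\delta_n)$. If $p\ge2s$, this includes every $q$ allowed in their theorem.

**Theorem 1.** Let $A$ be sufficiently large, depending on $s,p,\kappa,\pi$. There is $c>0$ with the following property. For every training rule there is a sequence of distributions in $\mathcal P(\kappa,A)$ under which each statement below holds with probability tending to one.

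1. For every interval $I$ such that $S=\{C_n\in I\}$ has $Q(S)\ge n^{-p/(2s+p)}\log n$,
$$1-F(S)/F_1(S)\le\alpha_0-c\,\delta_n.$$
2. If $\sqrt n\,\beta_n\to\infty$, then $\hat\alpha_{PS}\le\alpha_0-c\,\delta_n$.
3. If $0<q<p/(2s+p)$, then $\hat\alpha_{ROC}\le\alpha_0-c\,\delta_n$.

The proof is in Section A.1.1. Part 1 concerns the true distribution of the scores, so the loss arises in training the classifier. The next result shows that the bound is sharp.

**Theorem 2.** Let $\kappa s/(2s+p)<q<p/(2s+p)$. There are a training rule and a constant $c$ such that, uniformly over $\mathcal P(\kappa,A)$,
$$\mathbb E\int|C_n-C|\,dQ\le c\,\varepsilon_n,\qquad \mathbb P\big(|\hat\alpha_{ROC}-\alpha_0|\le c\,\delta_n\big)\to1.$$

The proof is in Section A.1.2. By the first bound, this classifier satisfies Lin and Long's convergence assumption with any exponent $\tau<s/(2s+p)$.

## 4 Minimax Estimation of $\alpha_0$

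Define
$$r_n(R)=\varepsilon_n\min\Big\{1,\frac{\log R}{\log n}\Big\}^2.$$

### 4.1 Upper Bound

Fix $\bar\kappa\in[0,p/s)$. Put $\xi=(p-\bar\kappa s)/(4s+2p)$ and $\nu=\lceil p/s\rceil+2$. We use the entire function
$$\Psi(v)=v\Big(\frac{\sinh\sqrt v}{\sqrt v}\Big)^{2\nu}.$$
For a large constant $c_1$ and then a small constant $c_0$, let
$$K=\lfloor c_0\log n\rfloor,\qquad \eta=\varepsilon/K^2,\qquad J=\lceil(\nu+3)\log_2K\rceil,$$
$$h_j=4^{-j/s}h,\qquad d_j=\lceil c_1(K2^{-j}+J)\rceil\qquad(0\le j\le J).$$

Since $\sum_jd_j\le3c_1K\le\log n$, each pair $(j,l)$ with $1\le l\le d_j$ can be given its own block from Step 2. Let $\hat C^{j,l}_r$ be the estimator of Lemma 1 on that block with bandwidth $r$. Set
$$\hat z_{0,l}=\frac{\hat C^{0,l}_{h_0}(x)-t}{\eta},\qquad \hat z_{j,l}=\frac{\hat C^{j,l}_{h_j}(x)-\hat C^{j,l}_{h_{j-1}}(x)}{\eta}\quad(j\ge1).$$
We estimate $\Psi((C(x)-t)/\eta)$ by
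$$\hat\Psi_t(x)=\sum_{k_0=0}^{d_0}\cdots\sum_{k_J=0}^{d_J}\frac{\Psi^{(k_0+\dots+k_J)}(0)}{k_0!\cdots k_J!}\prod_{j=0}^J\prod_{l=1}^{k_j}\hat z_{j,l}.$$
The small bandwidths remove the smoothing bias. They enter with low degrees, which controls the variance.

Let
$$T(t)=\frac1\lambda\sum_{X\in\text{sample 4}}\mathbf 1_W(X)\{\hat\Psi_t(X)-K^{-2\nu}\}.$$
Take $\hat t$ to be the largest point of the grid $\{t_0+i\eta:0\le i\le3BK^2\}$ with $T(t)>n^\xi h^p$, or $t_0$ if there is none. The estimator $\hat\alpha_0$ is $\varphi$ evaluated at the projection of $\hat t$ onto $[\pi,1]$. It uses $s$, $A$ and $\bar\kappa$, but not $\kappa$ or $R$.

**Theorem 3.** For $0\le\kappa\le\bar\kappa$ there is a constant $c$ such that, uniformly over $\mathcal P(\kappa,R)$,
$$\mathbb P\big(\alpha_0-c\,r_n(R)\le\hat\alpha_0\le\alpha_0\big)\to1.$$

The proof is in Section A.1.3.

### 4.2 Lower Bound

**Theorem 4.** Let $A$ be sufficiently large, depending on $s,p,\kappa,\pi$. There is $c>0$ such that
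$$\liminf_{n\to\infty}\ \inf_{\hat\alpha}\ \sup_{\mathcal P(\kappa,R)}\mathbb P\big(|\hat\alpha-\alpha_0|\ge c\,r_n(R)\big)\ge\frac12,$$
where the infimum is over all estimators based on (1).

The proof is in Section A.1.4. The minimax rate is thus $\varepsilon_n/\log^2n$ for fixed finite $R$, and $\varepsilon_n$ for $\kappa>0$ and $R=\infty$. An upper bound on the mass near the top helps because it prevents a small set of high scores from hiding behind a much larger set of slightly lower ones.

## 5 Conclusion

The Bayes classifier preserves $\alpha_0$, but under Assumptions 1 and 2 with $R=A$, no independently trained classifier makes the estimators of Section 3 minimax optimal. Products of about $\log n$ independent classifiers attain the optimal rate.

Theorem 1 does not cover out-of-bag scores, the second-derivative implementation of C-PS, or arbitrary processing of the scores. Theorem 4 applies to all of these. The optimal estimator is a theoretical construction, and we make no claim about its performance in moderate samples. Unknown smoothness and the range $\kappa\ge p/s$ are not treated.

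# Technical Notes

## A.1 Proofs of Theorems

### A.1.1 Proof of Theorem 1

Use the distributions of Lemma 5 with $\ell=g$, $a=\zeta=\delta$ and $R'=1$. Draw the heights $\theta_j$ independently and uniformly from $\{0,-\delta\}$. With probability tending to one, at least a quarter of them are zero. Then $M_1(u)\asymp u^\kappa$ for $u\le3\delta$, so the distribution belongs to $\mathcal P(\kappa,A)$ and $t^*=\pi+2b$.

**Part 1.** Give the training rule a Poisson sample of mean size $2(m+n)$. Given this sample, the heights are independent. The posterior odds of $\theta_j=-\delta$ equal the likelihood ratio $\mathcal L_j$ of the data in ball $j$ and its copy.

Each such observation contributes a factor $1+e$ to $\mathcal L_j$. Under either height, $|e|\lesssim\delta$ and $|\mathbb E(e\mid X)|\lesssim\delta^2$. For $k=\log n$, Taylor's formula gives $\mathbb E\{(1+e)^{-k}\mid X\}=1+O(k^2\delta^2)$. By the Poisson product formula,
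$$\mathbb E\mathcal L_j^{-k}\le\exp(c\,ng^pk^2\delta^2)=e^{ck}.$$
Markov's inequality gives $\mathbb P(\mathcal L_j\le e^{-c-2})\le n^{-2}$. There are at most $n$ balls. Hence, with probability tending to one, every ball has posterior probability at least a constant $c_*>0$ of having height $-\delta$.

Condition on such a sample and on any auxiliary randomization, so that $C_n$ is fixed. Let $D$ be the union of the original balls of height zero. For a fixed set $S$, the variable $Q(S\setminus D)$ has posterior mean at least $c_*Q(S)$. It is a nonnegative constant plus a sum of independent nonnegative terms of size $O(g^p)$. Chernoff's bound gives
$$\mathbb P\{Q(S\setminus D)<c_*Q(S)/2\}\le\exp\{-cQ(S)/g^p\}.\tag{5}$$

Cut the score axis at the $i/n$ quantiles of $C_n$ under $Q$. This gives at most $2n$ pieces, each a single point or an interval of mass at most $1/n$. Put $\mu=n^{-p/(2s+p)}\log n$. Since $\mu/(g^p\log n)\to\infty$, we can apply a union bound in (5) to all $O(n^2)$ unions of consecutive pieces with mass at least $\mu/2$.

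Every interval contains a union of consecutive pieces that misses mass at most $2/n$. Thus, with probability tending to one, $Q(S\setminus D)\ge c_*Q(S)/4$ for all sets $S$ in the statement.

Outside $D$ we have $\Delta\ge b\delta$ on $\operatorname{supp}Q$. Therefore $\bar C(S)\le t^*-bc_*\delta/4$, and (2) and (3) give the claimed inequality. Averaging over the prior shows that it holds with probability tending to one for some admissible heights. Fix those heights for the remaining parts.

**Part 2.** Let $\gamma=\alpha_0-c\delta$, with $c$ from Part 1, and put
$$H(t)=F(C_n\le t)-(1-\gamma)F_1(C_n\le t).$$
The increment of $H$ over an interval of mass at least $\mu$ is nonnegative. Since $F\ge(1-\alpha_0)F_1$, every other increment is at least $-c\delta\mu/\pi$. Also $H(-\infty)=0$ and $H(\infty)=\gamma$.

It follows that $\min\{\gamma,\sup_{u\le t}H(u)\}$ is $\gamma$ times a c.d.f. and lies uniformly within $c\delta\mu/\pi=o(n^{-1/2})$ of $H$. By the DKW inequality, the C-PS criterion at $\gamma$ is $O_P(n^{-1/2})$. Hence $\hat\alpha_{PS}\le\gamma$ with probability tending to one.

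**Part 3.** By Lemma 3, every threshold in (4) defines a set $S$ with $Q(S)\gtrsim n^{-q}\gg\mu$ and $k_n(t)=\varphi(\bar C(S)+o(\delta))$. Apply Part 1 and decrease $c$. ∎

### A.1.2 Proof of Theorem 2

Carry out Step 1. On sample 3, take the weights $\omega_i(x)$ and the event $E_x$ of Lemma 1 with bandwidth $g$. For a small constant $\sigma>0$, put $a_i=\sigma\omega_i(x)/\delta$ and
$$V(x)=\mathbf 1_{E_x}\prod_i\{1+a_i(Y_i-t_0)\}.$$
Here $\max|a_i|\lesssim\delta\log n\to0$, so $V\ge0$. Also $\sum a_i^2\le c\sigma^2\log n$, with $c$ independent of $\sigma$.

Define $C_n=\tilde C$ off $W$ and $C_n=t_0-\varepsilon/(1+V)$ on $W$, truncated to $[0,1]$. Lemma 2 gives $\mathbb E\int|C_n-C|\,dQ\lesssim\varepsilon$. From now on, condition on samples 1 and 2, on the event of that lemma.

**Moments of $V$.** Let $x\in W'$. Every point with a nonzero weight satisfies $|C(X_i)-t_0|\lesssim\varepsilon+g^{\min(s,1)}$. On $E_x$, conditional on the features of sample 3,
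$$\log\mathbb EV(x)=\sum_ia_i\{C(X_i)-t_0\}+o(1)=\sigma\{C(x)-t_0\}/\delta+O(1),$$
and $\mathbb EV(x)^2\le\{\mathbb EV(x)\}^2\exp(\sum a_i^2)$. Set $Z=\mathbf 1_{W'}Ve^{-\sigma(t^*-t_0)/\delta}$. Averaging over the features gives, on $W'$,
$$\mathbb EZ\asymp e^{-\sigma\Delta/\delta},\qquad \mathbb EZ^2\lesssim n^{c\sigma^2}e^{-2\sigma\Delta/\delta}.$$

Choose $q'\in(\kappa s/(2s+p),q)$. Then choose $\sigma$ so small that $n^{2c\sigma^2}\max(g^p,n^{-q'})=o(\delta^\kappa)$.

Assumption 2 gives $\int e^{-\sigma\Delta/\delta}(\Delta/\delta)^j\,dQ\lesssim\delta^\kappa$ for $j=0,1,2$. It also gives $Q(W'\cap\{\Delta\le\delta\})\gtrsim\delta^\kappa$. Values of $Z$ at points more than $2g$ apart are independent. Hence $\int Z\,dQ$ and $\int Z\Delta/\delta\,dQ$ have variances $O(g^pn^{c\sigma^2}\delta^\kappa)=o(\delta^{2\kappa})$. By the Chebyshev and Markov inequalities, with probability tending to one,
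$$\int Z\,dQ\gtrsim\delta^\kappa,\qquad\int Z\Delta\,dQ\lesssim\delta^{\kappa+1},\qquad\int Z^2\,dQ\le n^{2c\sigma^2}\delta^\kappa.$$

**Choice of a level set.** We have $\int Z\,dQ=\int_0^\infty Q(Z>u)\,du$. The levels with $Q(Z>u)<n^{-q'}$ contribute at most
$$\int_0^\infty\min\{n^{-q'},\|Z\|_{L^2(Q)}^2/u^2\}\,du=2n^{-q'/2}\|Z\|_{L^2(Q)}=o(\delta^\kappa).$$
Compare this with $\int Z\Delta\,dQ=\int_0^\infty\int_{\{Z>u\}}\Delta\,dQ\,du$. Some set $\{Z>u\}$ with $u>0$ must have mass at least $n^{-q'}$ and average $\Delta$ of order at most $\delta$.

This set differs from a set $\{C_n>t\}$ by mass at most $n^{-2}$. By Lemma 3, that $t$ is allowed in (4) and $k_n(t)\ge\alpha_0-O(\delta)$. The same lemma and $\bar C\le t^*$ give $\hat\alpha_{ROC}\le\alpha_0+o(\delta)$. ∎

### A.1.3 Proof of Theorem 3

Take $c_1,c_2$ from Lemma 4 and let $c_0=\min\{1/(3c_1),\xi/(4c_2)\}$. Write $\omega=n^\xi h^p$. The choice of $\xi$ gives $\omega=o(\eta^\kappa)$.

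Condition on samples 1 and 2, on the event of Lemma 2. With probability $1-O(1/n)$, no point of sample 4 lies in $W\setminus W'$. We may therefore replace $W$ by $W'$ in $T$.

**Fluctuations.** Values of $\hat\Psi_t$ at points more than $2h$ apart are independent. Conditioning on sample 3 and using Lemma 4, we obtain
$$\operatorname{Var}T(t)\lesssim n^{\xi/2}Q(W')(\lambda^{-1}+h^p)\lesssim n^{\xi/2}Q(W')h^p.$$
The grid has $O(K^2)$ points. By Chebyshev's inequality, with probability $1-O(K^{-2})$ all of them satisfy
$$|T(t)-\mathbb ET(t)|\le K^2n^{\xi/4}\sqrt{Q(W')h^p}\le\tfrac12K^{-2\nu}Q(W')+\tfrac12\omega.\tag{6}$$

**Means.** Put $v=(C(x)-t)/\eta$, so $|v|\lesssim K^2$ on $W'$. For $v\ge1$ we have $\Psi(v)\gtrsim v^{1-\nu}e^{2\nu\sqrt v}$. Lemma 4 therefore gives
$$|\mathbb E\hat\Psi_t-\Psi(v)|\le\tfrac12K^{-2\nu}\quad(v<1),\qquad \mathbb E\hat\Psi_t\ge\tfrac12\Psi(v)\quad(v\ge1).\tag{7}$$
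For $v\le0$, the ratio in $\Psi$ is $\sin\sqrt{|v|}/\sqrt{|v|}$, so
$$-\min(1,|v|^{1-\nu})\le\Psi(v)\le0.\tag{8}$$

**No overestimation.** If $t\ge t^*$, then $v\le0$ on $W'$, and (6)–(8) give $T(t)\le\omega/2$. Hence $t_0\le\hat t\le t^*$. In particular $t^*-\hat t\le3B\varepsilon$, which settles the case $R=\infty$.

**Limited underestimation.** Consider a grid point $t=t^*-2y\eta$ with $y\ge1$. By (8), Assumption 2 and $\nu\ge\kappa+2$,
$$\int_{v\le0}|\Psi(v)|\,dQ\le R\eta^\kappa\Big\{(2y+1)^\kappa+\sum_{i\ge0}2^{i(1-\nu)}(2y+2^{i+1})^\kappa\Big\}\lesssim R(y\eta)^\kappa.$$
Also $K^{-2\nu}Q(W')\lesssim RK^{-2\nu}\varepsilon^\kappa\le R\eta^\kappa$.

The set $W'\cap\{v\ge y\}$ has mass at least $M(y\eta)-n^{-2}\gtrsim(y\eta)^\kappa$. On this set $\Psi(v)\ge\Psi(y)\gtrsim e^{\sqrt y}$. With (6) and (7), these bounds give
$$T(t)\ge(y\eta)^\kappa\big(ce^{\sqrt y}-c'R\big)-\omega/2.$$
This exceeds $\omega$ whenever $y\ge y_0$, where $y_0$ is a sufficiently large constant times $\log^2R$.

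If $t^*-t_0\ge2y_0\eta$, there is such a grid point within $(2y_0+1)\eta$ of $t^*$. Otherwise $t_0$ itself is that close. Thus $0\le t^*-\hat t\lesssim\min(\varepsilon,\eta\log^2R)$, and (2) completes the proof. ∎

### A.1.4 Proof of Theorem 4

In this proof, let $K=\lceil c_3\log n\rceil$ for a large constant $c_3\ge4$. Use Lemma 5 with $\ell=h$, $a=\varepsilon$ and $\zeta=\varepsilon/K^2$. Under hypothesis $i\in\{0,1\}$, draw the $\theta_j/\zeta$ independently from the measure $\Pi_i$ of Lemma 6.

If $\kappa=0$, take $y=R'=1$. If $\kappa>0$, take
$$\sqrt y=\max\{1,c_4\log\min(R,n)\},\qquad R'=y^\kappa/w_*,$$
where $c_4>0$ satisfies $(6+2\kappa)c_4<\min\{1/2,\kappa s/(2s+p)\}$. Then $y\le K^2$ and $R'\le4e^{(6+2\kappa)\sqrt y}$. Hence $R'\lesssim\sqrt R$ and $R'\varepsilon^\kappa\to0$.

**Membership in the class.** Each atom of either prior has expected count at least a constant times $h^{\kappa s-p}K^{-2-2\kappa}$, which grows polynomially in $n$. With probability tending to one, all counts are within a factor two of their expectations. On this event, $t^*$ equals $\pi+2b$ under $\Pi_0$ and $\pi+2b+y\zeta$ under $\Pi_1$.

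If $\kappa=0$, the top atom has probability bounded below, which gives Assumption 2. If $\kappa>0$, write $u=v\zeta$ with $v\le3K^2$. Under $\Pi_1$, formula (10) becomes
$$M_1(u)\asymp R'\zeta^\kappa\Big[w_*\min(1,v)^\kappa+\sum_{i=0}^{K^2}w_i\min\{1,(v-y-i)_+\}^\kappa\Big].$$
The bracket is $O(v^\kappa)$, so $M_1(u)\lesssim R'u^\kappa$.

For $v\le2y+2$, the first term gives $M_1(u)\gtrsim u^\kappa$, because $R'w_*=y^\kappa$. For larger $v$, the terms with $i\le\min(K^2,v/2)$ give the same bound. Under $\Pi_0$, delete the first term, replace $y$ by zero in the sum, and use the term $i=0$ when $v\le2$.

Lemma 5 now gives $u^\kappa\lesssim M(u)\lesssim\sqrt R\,u^\kappa$, with constants independent of $A$. Since $R\ge A$, the distributions lie in $\mathcal P(\kappa,R)$ when $A$ is large.

**Indistinguishability.** Give the estimator a Poisson sample of mean size $2(m+n)$. Let $C^0$ be the classifier with all heights zero. For one ball and its copy, let $\mathcal L_\theta$ be the likelihood ratio of height $\theta$ to height zero. The Poisson product formula gives
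$$\mathbb E_0\mathcal L_\theta\mathcal L_{\theta'}=e^{\mathcal I\theta\theta'},\qquad \mathcal I=2(m+n)\int_{\text{two balls}}\frac{dQ}{C^0(1-C^0)}\lesssim nh^p.$$
Thus $\mathcal I\varepsilon^2\le c'\log n$.

Let $\bar{\mathcal L}_i$ be the average of $\mathcal L_\theta$ under prior $i$. The first $K$ moments of the two priors agree, and $|\theta|\le\varepsilon$. Expanding the exponential and taking $c_3\ge e^2c'$ gives
$$\mathbb E_0(\bar{\mathcal L}_1-\bar{\mathcal L}_0)^2\le4\sum_{k>K}\frac{(c'\log n)^k}{k!}\le4e^{-K}\le4n^{-4}.$$
Each pair of balls therefore contributes at most $n^{-2}$ to the total variation distance. There are at most $n$ independent pairs, and the remaining data have the same law under both priors. The total distance tends to zero.

By (2), the two values of $\alpha_0$ differ by at least a constant times $y\zeta\gtrsim r_n(R)$. Given an estimator, test the hypotheses by choosing the nearer value. The two error probabilities sum to at least $1-o(1)$. Each prior gives probability $1-o(1)$ to members of the class with the stated value of $\alpha_0$, so the theorem follows. ∎

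## A.2 Lemmas

The first lemma is a Poisson version of standard local polynomial bounds (Audibert and Tsybakov, 2007).

**Lemma 1.** Under Assumption 1, take a Poisson sample of mean size $\lambda'$, a point $x\in\operatorname{supp}Q$ and a bandwidth $r\le1$. Put $N_r=\lambda'r^p$. There are an event $E_x$ and weights $\omega_i(x)$, determined by the features within distance $r$ of $x$, such that $\mathbb P(E_x^c)\lesssim e^{-cN_r}$. The weights vanish for more distant points and off $E_x$. On $E_x$,
$$\sum_i\omega_i=1,\qquad\max_i|\omega_i|+\sum_i\omega_i^2\lesssim N_r^{-1},\qquad\Big|\sum_i\omega_iC(X_i)-C(x)\Big|\lesssim r^s.$$
Consequently $\hat C_r(x)=\sum_i\omega_iY_i$ has bias $O(r^s+e^{-cN_r})$ and mean squared error $O(r^{2s}+N_r^{-1})$.

*Proof.* For $|X_i-x|\le r$, let $u_i$ be the vector of monomials of degree less than $s$ in $(X_i-x)/r$, with the constant first. Put $\Gamma=N_r^{-1}\sum u_iu_i^\top$.

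By compactness, there is $c>0$ such that each polynomial with a unit coefficient vector has modulus at least $c$ on the unit ball, outside a set of volume at most $1/(2A^2)$. Assumption 1 then implies that the eigenvalues of $\mathbb E\Gamma$ are at least $c^2/(2A)$.

Let $E_x$ be the event that the eigenvalues of $\Gamma$ are at least $c^2/(4A)$ and the ball contains at most $2^{p+1}AN_r$ points. Bernstein's inequality for Poisson sums, applied to the entries of $\Gamma$, bounds $\mathbb P(E_x^c)$. On $E_x$, set $\omega_i=N_r^{-1}(\Gamma^{-1}u_i)_1$. These weights are $O(N_r^{-1})$ and reproduce polynomials of degree less than $s$. Taylor's theorem gives the remaining bound. ∎

**Lemma 2.** There is $B\ge1$, depending only on $s,p,\pi,A$, such that the following hold with probability $1-O(n^{-2})$, uniformly over $\mathcal P(\kappa,R)$.

- The set $\mathcal N=\{x\in\operatorname{supp}Q:|\tilde C(x)-C(x)|>B\varepsilon\}$ has mass at most $n^{-2}$.
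- $t^*-3B\varepsilon\le t_0\le t^*$.
- The set $W'=(W\cap\operatorname{supp}Q)\setminus\mathcal N$ lies in $\{0\le\Delta\le6B\varepsilon\}$ and contains every $x\in\operatorname{supp}Q\setminus\mathcal N$ with $C(x)\ge t_0-\varepsilon$.

*Proof.* We have $nh^p\varepsilon^2=\log n$. For large $B$, Lemma 1 and Hoeffding's inequality give $\mathbb P(x\in\mathcal N)\le n^{-4}$ for every $x$. Hence, with probability $1-O(n^{-2})$, $Q(\mathcal N)\le n^{-2}$ and sample 2 misses $\mathcal N$.

Sample 2 contains a point with $\Delta\le\varepsilon$, except with probability at most $e^{-\lambda\varepsilon^\kappa/A}=O(n^{-2})$. Continuity gives $\Delta\ge0$ on $\operatorname{supp}Q$. The claims follow from the definitions of $t_0$ and $W$. ∎

**Lemma 3.** Let $C_n$ be independent of $P$ and $U$, let $S_t=\{C_n>t\}$, and let $0<q<p/(2s+p)$. With probability tending to one, uniformly over distributions, the following hold for all $t$.

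- If $F_1(S_t)\ge2n^{-q}$, then $1-G_{L,n}(t)\ge n^{-q}$.
- If $1-G_{L,n}(t)\ge n^{-q}$, then $Q(S_t)\gtrsim n^{-q}$ and $k_n(t)=\varphi(\bar C(S_t)+o(\delta))$, uniformly in $t$.

*Proof.* Condition on $C_n$ and bracket the half-lines using the quantile partition of Section A.1.1. By Bernstein's inequality and a union bound, both empirical probabilities of $S_t$ are within
$$O\big(\sqrt{Q(S_t)\log n/n}+\log n/n\big)$$
of their expectations, simultaneously in $t$. This gives the claims about masses.

Next, $k_n(t)$ is $\varphi$ evaluated at the empirical version of $\bar C(S_t)=\pi F_1(S_t)/Q(S_t)$. The error in this ratio is $O(\sqrt{n^{q-1}\log n})=o(\delta)$. ∎

**Lemma 4.** There are constants $c_1,c_2$, independent of $c_0$, with the following property. Condition on samples 1 and 2, on the event of Lemma 2. For every $x\in W'$ and grid point $t$, with $v=(C(x)-t)/\eta$,
$$|\mathbb E\hat\Psi_t(x)-\Psi(v)|\le K^{-2\nu-1}e^{2\nu\sqrt{v_+}},\qquad\mathbb E\hat\Psi_t(x)^2\le e^{2c_2K}.$$

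*Proof.* For complex $w$, we have $\sinh\sqrt w/\sqrt w=\int_0^1\cosh(u\sqrt w)\,du$ and $(\operatorname{Re}\sqrt w)^2=(|w|+\operatorname{Re}w)/2$. Hence, for complex $z$,
$$|\Psi(v+z)|\le(|v|+|z|)\exp\big(2\nu\sqrt{v_+}+2\nu\sqrt{|z|}\big).\tag{9}$$

Put $z_j=\mathbb E\hat z_{j,l}$. Lemmas 1 and 2 give $|v|\lesssim K^2$ and
$$|z_0+\dots+z_j-v|\lesssim K^24^{-j},\qquad\|\hat z_{j,l}\|_2\lesssim K^22^{jp/s}.$$
Here we used that a block has mean size of order $n/\log n$, and that $nh_J^p/\log n$ grows polynomially. Choose $\rho_j=cK^24^{-j}$, with $c$ large enough that $|z_j|\le\rho_j/2$.

Let $\Phi(u_0,\dots,u_J)=\Psi(\sum_ju_j)$. Let $\mathcal T_j$ truncate the Taylor series in $u_j$ about zero after degree $d_j$. Independence of the blocks gives
$$\mathbb E\hat\Psi_t(x)=(\mathcal T_0\cdots\mathcal T_J\Phi)(z_0,\dots,z_J).$$

**Bias.** By Cauchy's estimates, evaluating $\mathcal T_j$ or $I-\mathcal T_j$ of a function at $z_j$ gives at most $2$ or $2^{-d_j}$ times its supremum on $|u_j|=\rho_j$, respectively. Use the identity
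$$I-\mathcal T_0\cdots\mathcal T_J=\sum_{j=0}^J(I-\mathcal T_j)\mathcal T_{j+1}\cdots\mathcal T_J.$$
In term $j$, the variables before $j$ keep their values $z_i$, and the others range over their circles. The argument of $\Psi$ is therefore $v+O(K^24^{-j})$. By (9), the term has modulus at most a constant times
$$2^{J-d_j}K^2\exp\big(2\nu\sqrt{v_+}+c'K2^{-j}\big).$$
If $c_1\ge\max(3,c'/\log2)$, this is at most $K^{-2\nu-4}e^{2\nu\sqrt{v_+}}$.

Finally, (9) and Cauchy's estimate for $\Psi'$ give
$$\Big|\Psi\Big(\sum_jz_j\Big)-\Psi(v)\Big|\lesssim K^44^{-J}e^{2\nu\sqrt{v_+}}\le K^{-2\nu-2}e^{2\nu\sqrt{v_+}}.$$
Adding these $J+2$ bounds proves the first claim.

**Second moment.** On the polydisc with radii $\rho_j$, we have $|\Phi|\le e^{O(K)}$. Its Taylor coefficients are thus at most $e^{O(K)}\prod_j\rho_j^{-k_j}$. Also $\|\hat z_{j,l}\|_2/\rho_j\le e^{c(j+1)}$. Independence and Minkowski's inequality give
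$$\|\hat\Psi_t(x)\|_2\le e^{O(K)}\prod_j(d_j+1)e^{c(j+1)d_j}=e^{O(K)},$$
because $\sum_j(j+1)d_j\lesssim K+J^3\lesssim K$. ∎

The lower bounds use the following construction. Let $\ell\to0$, $a=\ell^s$, $0<\zeta\le a$ and $b=\min(\pi,1-\pi)/4$. If $\kappa>0$, let $\rho^p=R'a^\kappa$, where $R'\ge1$ and $\rho\to0$. If $\kappa=0$, let $\rho=R'=1$.

Place $N=\lfloor\rho/\ell\rfloor^p$ adjacent grid cubes of side $\ell$ in $[0,\rho]^p$, with centers $x_j$. Let $\Omega$ be the union of the balls of radius $\ell/4$ about these centers and, if $\kappa>0$, the shell $\{2p\rho\le|x|\le2p\}$. For heights $\theta_j\in[-a,a]$, define
$$C(x)=\begin{cases}\pi+2b+\theta_j-\zeta\,(4|x-x_j|/\ell)^{p/\kappa}&\text{on ball }j,\\ \pi+2b-b\,\{|x|/(2p)\}^{p/\kappa}&\text{on the shell.}\end{cases}$$
The term containing $\zeta$ is omitted when $\kappa=0$.

Fix a vector $x_*$ of length $7p$, and set $C(x+x_*)=2\pi-C(x)$ for $x\in\Omega$. Let $Q$ be uniform on $\Omega\cup(\Omega+x_*)$. Then $b\le C\le1-b$ and $\int C\,dQ=\pi$. Hence $dF_1=C\,dQ/\pi$ and $dF=(1-C)\,dQ/(1-\pi)$ are probability measures with Bayes classifier $C$.

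**Lemma 5.** Suppose $\theta^*=\max_j\theta_j\ge0$. Then $t^*=\pi+2b+\theta^*$, and Assumption 1 holds for sufficiently large $A$. The original balls contribute
$$M_1(u)\asymp\frac{R'a^\kappa}{N}\sum_j\min\Big\{1,\frac{(u-\theta^*+\theta_j)_+}{\zeta}\Big\}^\kappa\tag{10}$$
to $M(u)$, where for $\kappa=0$ the summand means $\mathbf 1\{u\ge\theta^*-\theta_j\}$. If $u^\kappa\lesssim M_1(u)\lesssim R'u^\kappa$ on $(0,3a]$, then the same bounds hold for $M$ on $(0,1]$. None of the implied constants depends on $A$.

*Proof.* **Design.** The support has volume of order one, so the density is bounded. Consider a ball of radius $r\le1$ centered at a point of one of the small balls. It captures support of volume $\gtrsim r^p$:

- from that small ball, if $r\le4p\ell$;
- from the grid of balls, if $4p\ell<r\le8p\rho$;
- from the shell, if $r>8p\rho$.

A ball of radius $r$ centered in the shell contains a ball of radius $r/4$ lying in the shell. The translated copy is identical.

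**Smoothness.** Extend the perturbation on ball $j$ by a fixed smooth cutoff in $(x-x_j)/\ell$ supported inside its cube. Since $p/\kappa>s$ when $\kappa>0$, and $|\theta_j|,\zeta\le\ell^s$, these disjoint bumps have bounded Hölder norm.

If $\kappa>0$, multiply the shell term by a fixed smooth function of $x/\rho$ that vanishes for $|x|\le p\rho$ and equals one for $|x|\ge2p\rho$. Its derivatives of order $k$ are then $O(|x|^{p/\kappa-k})$, uniformly in $\rho$. This bounds its Hölder norm on $|x|\le3p$: use the bounds directly when $|x-x'|\ge\max(|x|,|x'|)/2$, and use the mean value theorem otherwise.

Finally, cut off $C-\pi$ between radii $2p$ and $3p$, and subtract its translate by $x_*$.

**Tail.** For $\kappa>0$, the fraction of ball $j$ on which $(4|x-x_j|/\ell)^{p/\kappa}\le v$ is $\min(1,v)^\kappa$. Each ball has mass of order $\rho^p/N$, which proves (10). For $\kappa=0$, both (10) and the last claim are immediate.

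Let $\kappa>0$. For $u\ge3a$ all original balls are counted, so $M_1(u)\asymp\rho^p\le R'u^\kappa$. The shell contributes a quantity of order
$$\big(\min\{1,(u-\theta^*)_+/b\}^\kappa-\rho^p\big)_+.$$
This is always $O(u^\kappa)$, and it is at least $(u^\kappa-\rho^p)_+$ for $3a\le u\le1$. The translated copy contributes only when $u\ge2b$, where $u^\kappa\asymp1$. Adding the contributions proves the claim. ∎

**Lemma 6.** Let $1\le y\le K^2$. For $0\le i\le K^2$, put $w_i=(1+i)^{\kappa-1}$, except that $w_i=0$ when $\kappa=0$ and $i$ is not a square. Put $w_*=e^{-4\sqrt y}/(4y)$. Then $\sum_{i\le I}w_i\asymp(1+I)^\kappa$ for $0\le I\le K^2$, and in particular $Z_K=\sum_iw_i\asymp K^{2\kappa}$.

Let $\Pi_0$ give mass $w_i/Z_K$ to $-i$. There is a probability measure $\Pi_1$ with the same first $K$ moments that gives mass $w_*/Z_K$ to $y$, mass between $w_i/(2Z_K)$ and $3w_i/(2Z_K)$ to each $-i$, and no mass elsewhere.

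*Proof.* The partial sums follow by comparison with an integral, or from $\sum_k(1+k^2)^{-1}<\infty$ when $\kappa=0$.

For polynomials $f$ of degree at most $K$, Lagrange interpolation gives
$$f(y)=\sum_{k=0}^KL_kf(-k^2),\qquad L_k=\prod_{0\le j\le K,\ j\ne k}\frac{y+j^2}{j^2-k^2}.$$
We have
$$\log L_0=\sum_{j=1}^K\log(1+y/j^2)\le\int_0^\infty\log(1+y/u^2)\,du\le4\sqrt y.$$
For $k\ge1$, the product of the $|j^2-k^2|$ equals $(K-k)!(K+k)!/2\ge K!^2/2$. The numerator equals $yK!^2L_0/(y+k^2)$. Thus $|L_k|\le2yL_0/(1+k^2)$, and this also holds for $k=0$. Consequently
$$w_*|L_k|\le\frac1{2(1+k^2)}\le\frac{w_{k^2}}2.$$

Obtain $\Pi_1$ from $\Pi_0$ by adding mass $w_*/Z_K$ at $y$ and subtracting $w_*L_k/Z_K$ at each $-k^2$. The last display gives the bounds on the masses. The interpolation identity shows that the total mass and the first $K$ moments are unchanged. ∎
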